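# Likelihood ratio tests for many groups with unequal covariance matrices in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio test for linear hypotheses on the means of $q$ groups with unknown and unequal covariance matrices (the Behrens–Fisher problem). The dimension $p$ is at most a fixed fraction $c<1$ of each group size, the smallest group size $n_*$ diverges, and $\log q=o(n_*)$. For normal data and the hypothesis of equal means, we prove that the statistic is asymptotically normal as $q\to\infty$, uniformly over all covariance matrices. The centering is a statistic given by an explicit variational formula. For groups of equal size $n$, non-random critical values that are uniformly asymptotically exact exist if and only if $p^3=o(qn^2)$. A second central limit theorem covers every linear hypothesis with $d$ restrictions and does not need $q\to\infty$, provided that $c\le1/3$, $d\to\infty$ and $d=o(n_*^2)$. Both limit theorems extend to centrally symmetric densities without moment assumptions, if the variance estimate does not degenerate and, for the first theorem, $qp=o(n_*^3)$.

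Keywords: likelihood ratio test, high-dimensional inference, Behrens–Fisher problem

AMS subject classification: 62H15, 62H10

## 1 Introduction

The chi-square approximations of classical multivariate analysis fail when the dimension is comparable to the sample size. For many likelihood ratio tests they have been replaced by central limit theorems [see Bai et al. (2009), Jiang and Yang (2013), Jiang and Qi (2015) and He et al. (2021), among others]. Dette and Dörnemann (2020) let the number of groups diverge as well, and Dörnemann (2023) considered non-normal data. These works concern hypotheses for which, under normality, the null distribution is free of unknown parameters and has explicit moments.

A comparison of $q$ normal distributions leads to three basic hypotheses: equal covariance matrices, equal distributions, and equal means with unrestricted covariance matrices. Dette and Dörnemann (2020) treat the first two. The third is the Behrens–Fisher problem, and it is of a different kind. Its likelihood ratio is the value of a non-convex optimization problem, and the null distribution depends on all covariance matrices. Consider, for example, $q=n/25$ groups of size $n\to\infty$ in dimension $p=0.8n$. Our results show that the null distribution moves by about $4.2$ standard deviations when one of the $q$ equal covariance matrices is replaced by a sufficiently small one.

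In this paper we derive the null distribution of this test and a calibration which needs no knowledge of the covariance matrices. Throughout, $p/n_j\le c<1$ for all group sizes $n_j$, the smallest size $n_*$ diverges, and $\log q=o(n_*)$.

Section 2 treats $q\to\infty$ and hypotheses that leave few free parameters, such as the equality of means. For normal data we prove a central limit theorem with a data-dependent centering. For groups of equal size we also show exactly when a deterministic critical value suffices. For $c$ close to $1$ the likelihood can have several local maxima under the null hypothesis, and the limit theorem covers this case. Section 3 treats arbitrary linear hypotheses with $d$ restrictions, also for fixed $q$, when $c\le1/3$, $d\to\infty$ and $d=o(n_*^2)$. Under the conditions named in the abstract, both limit theorems extend to symmetric distributions.

Most work on the Behrens–Fisher problem concerns Wald-type statistics. Approximations for fixed $p$ and $q$ go back to Welch (1951), James (1954) and Johansen (1980). Finite-sample bounds for two groups were given by Mickey and Brown (1966) and, for proportional covariance matrices, by Qiu and Zhang (2018). High-dimensional tests usually omit or regularize the inverse covariance matrices [see Chen and Qin (2010), Hu et al. (2017), Wang (2026)]. They allow $p>n_j$, but are not affine invariant. The two-sample likelihood was studied by Buot et al. (2007), Belloni and Didier (2008) and Drton (2008). We know of no limit theorem for the likelihood ratio with $p$ proportional to the group sizes.

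Our starting point is the sum of independent log-Beta variables used by Dette and Dörnemann (2020). Here such a sum would be the statistic if the means were known, and the difficulty is the effect of estimating them. We condition on the observations up to sign, as Efron (1969) and Eaton and Efron (1970) did for one sample. The statistic is then approximated by the minimum, over $q$ weights, of a known function plus a quadratic form in random signs. To control this form for all weights at once, we extend it to complex weights and use the classical bound for point evaluations on the polydisc [see Cole and Gamelin (1986)]. This bound plays the role of the entropy inequality in PAC-Bayesian arguments [see Oliveira (2016)].

## 2 Problems with many groups

### 2.1 Testing a linear hypothesis about the means

Let $X_{jk}\in\mathbb R^p$ ($1\le j\le q$, $1\le k\le n_j$) be observations from $q$ groups with centers $\mu_1,\dots,\mu_q$. Consider the hypothesis
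$$H_0:\ C_1\mu_1+\dots+C_q\mu_q=0,\tag{2.1}$$
where $C=(C_1,\dots,C_q)$ is a known $d\times qp$ matrix of rank $d$. It leaves $m=qp-d$ free parameters. With the group means $\bar X_j$, define
$$B_j=\sum_{k=1}^{n_j}(X_{jk}-\bar X_j)(X_{jk}-\bar X_j)^\top,\qquad T_j(\mu)=n_j(\bar X_j-\mu)^\top B_j^{-1}(\bar X_j-\mu).$$
In the model $X_{jk}\sim\mathcal N(\mu_j,\Sigma_j)$ with unrestricted positive definite $\Sigma_j$, the likelihood ratio statistic is
$$W=-2\log\Lambda=\min\Big\{\sum_{j=1}^qn_j\log\big(1+T_j(\mu_j')\big):\ \sum_{j=1}^qC_j\mu_j'=0\Big\}.\tag{2.2}$$

We write $\nu_j=n_j-p$, $\beta_j=n_j/\nu_j$ and $n_*=\min_jn_j$, and make the following assumptions.

**(C1)** The $X_{jk}$ are independent and have Lebesgue densities. The distribution of $X_{jk}-\mu_j$ is symmetric about $0$.

**(C2)** We have $p\le cn_*$ for a fixed $c<1$, $n_*\to\infty$ and $\log q=o(n_*)$.

The distributions and the matrix $C$ may change arbitrarily along the sequence. For normal data all statements are therefore uniform in $\Sigma_1,\dots,\Sigma_q$.

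For weights $v\in(0,\infty)^q$ put
$$\hat N(v)=\sum_{j=1}^q\frac{C_jB_jC_j^\top}{n_j^2v_j},\qquad \hat d_j(v)=\frac{\operatorname{tr}\{\hat N(v)^{-1}C_jB_jC_j^\top\}}{n_j^2v_j}.\tag{2.3}$$
The numbers $\hat d_j(v)$ lie in $[0,p]$ and add up to $d$. They divide the degrees of freedom among the groups. Our centering is
$$\hat s=\min_{v\in(0,\infty)^q}\hat F(v),\qquad \hat F(v)=\sum_{j=1}^qn_j\Big\{\frac{n_jv_j}{n_j-\hat d_j(v)}-\log v_j-1\Big\}.\tag{2.4}$$
Let $L_j=n_j\log(1+T_j(\mu_j))$, evaluated at the true center, and let $\psi_k$ denote the polygamma function of order $k$.

**Theorem 2.1.** *Assume (C1), (C2) and $q\to\infty$. Under the null hypothesis (2.1),*
$$W=\hat s+\sum_{j=1}^q(L_j-n_j\log\beta_j)+O_P\Big(\sqrt m+m\sqrt{\tfrac{\log q}{n_*}}\Big).\tag{2.5}$$
*Suppose in addition that $m=o(qp)$ and $m^2\log q=o(n_*qp)$.*

*(a) If $X_{jk}\sim\mathcal N(\mu_j,\Sigma_j)$, then $(W-\hat s-b_n)/\sigma_n\xrightarrow{\mathcal D}\mathcal N(0,1)$, where*
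$$b_n=\sum_{j=1}^qn_j\big\{\psi_0(\tfrac{n_j}2)-\psi_0(\tfrac{\nu_j}2)-\log\beta_j\big\},\qquad \sigma_n^2=\sum_{j=1}^qn_j^2\big\{\psi_1(\tfrac{\nu_j}2)-\psi_1(\tfrac{n_j}2)\big\}.$$

*(b) Let $\hat h_{jk}=(X_{jk}-\bar X_j)^\top B_j^{-1}(X_{jk}-\bar X_j)$ and $\hat\tau_j=2(p-\sum_k\hat h_{jk}^2)$. If $qp=o(n_*^3)$ and $P(\sum_j\hat\tau_j\ge c_0qp)\to1$ for some $c_0>0$, then*
$$\frac{W-\hat s-\sum_j\beta_j\hat\tau_j/(2\nu_j)}{(\sum_j\beta_j^2\hat\tau_j)^{1/2}}\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Remark 2.1.**

(a) For normal data we obtain an asymptotic level $\alpha$ test by rejecting $H_0$ whenever
$$W>\hat s+b_n+\sigma_nu_{1-\alpha},\tag{2.6}$$
where $u_{1-\alpha}$ is the standard normal quantile. Its rejection probability tends to $\alpha$ uniformly over the null hypothesis.

(b) Part (b) needs no moments, and the observations within a group need not be identically distributed. The variance condition holds, for example, if the leverages $\hat h_{jk}$ stay away from $1$.

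(c) Both $W$ and $\hat s$ are global minima. For $c\le1/3$ the computation of $\hat s$ is a convex problem on $(0,1]^q$ (see Lemma A.2).

### 2.2 Testing equality of several mean vectors

For the hypothesis
$$H_0:\ \mu_1=\dots=\mu_q\tag{2.7}$$
we have $m=p$, so both conditions on $m$ in Theorem 2.1 hold whenever $q\to\infty$. The next result determines when the dependence on the covariance matrices can be ignored. Let $t_\alpha$ be the $(1-\alpha)$-quantile of $-n\log\prod_{j=1}^{q-1}V_j$, where the $V_j$ are independent $\mathrm{Beta}(\frac{n-p}2,\frac p2)$ variables and $\alpha\in(0,1)$.

**Theorem 2.2.** *Consider normal groups of equal size $n$ under the null hypothesis (2.7). Assume (C2) and $q\to\infty$.*

*(a) We have $\sup_{\Sigma_1,\dots,\Sigma_q}P(W>t_\alpha)\to\alpha$.*

*(b) Non-random critical values $t$ with $\sup_{\Sigma_1,\dots,\Sigma_q}|P(W>t)-\alpha|\to0$ exist if and only if*
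$$p^3/(qn^2)\to0.$$
*If this ratio tends to infinity, then $P(W>t_\alpha)\to0$ for $\Sigma_1=\dots=\Sigma_q$.*

When $p$ is proportional to $n$, the statistic is thus asymptotically pivotal only if the number of groups is much larger than the dimension. The test (2.6) has no such restriction.

For two univariate samples, Drton (2008) showed that the likelihood has only one local maximum with probability tending to one if the null hypothesis is true. This fails in our setting.

**Theorem 2.3.** *There is $c^*<1$ with the following property. Consider normal groups of equal size $n\to\infty$ with $p/n\to y\in(c^*,1)$, $q\to\infty$ and $\log q=o(n)$. There are covariance matrices such that, under (2.7) and with probability tending to one, the likelihood of the null model has at least two local maxima.*

## 3 General linear hypotheses

We now drop the conditions that $q$ is large and $m$ is small. The estimation of the means then affects the variance as well. Let $\hat v$ be the minimizer in (2.4), and define
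$$y_{jk}=\frac{C_j(X_{jk}-\bar X_j)}{n_j-\hat d_j(\hat v)},\qquad \hat\sigma^2=2\sum_{(j,k)\ne(l,i)}\big(y_{jk}^\top\hat N(\hat v)^{-1}y_{li}\big)^2.$$

**Theorem 3.1.** *Assume (C1), (C2) with $c=1/3$, $d\to\infty$ and $d=o(n_*^2)$. Suppose that $P(\hat\sigma^2\ge c_0d)\to1$ for some $c_0>0$; for normal data this holds automatically. Then, under the null hypothesis (2.1),*
$$(W-\hat s)/\hat\sigma\xrightarrow{\mathcal D}\mathcal N(0,1).$$

**Remark 3.1.**

(a) The theorem covers the two-sample problem with $p\to\infty$ and $p\le n_*/3$. It also covers factorial designs with $d=o(n_*^2)$, and is a heteroscedastic counterpart of Theorem 2.2 in Dette and Dörnemann (2020). For normal data and the hypothesis (2.7), Theorems 2.1 and 3.1 together cover every sequence satisfying (C2) with $c=1/3$ and $(q-1)p\to\infty$.

(b) The constant $1/3$ makes $\hat F$ convex, and we do not claim that it is sharp. The case of bounded $q$ with $p>n_*/3$ is not covered by our results.

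## 4 Proofs

We work under $H_0$. Translating the groups by their true centers, we may assume that $\mu_j=0$. We write $x\lesssim y$ if $x$ is at most a constant multiple of $y$, with a constant depending only on $c$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\varphi(x)=x-1-\log x$.

### 4.1 A uniform bound for quadratic forms

By (C1) we may write $X_{jk}=\varepsilon_{jk}X_{jk}^\circ$, where the $\varepsilon_{jk}$ are independent random signs, independent of the $\sigma$-field $\mathcal F$ generated by the $X^\circ_{jk}$. Define
$$A_j=\sum_kX_{jk}X_{jk}^\top,\qquad \zeta_j=n_jA_j^{-1/2}\bar X_j,\qquad \zeta=(\zeta_1^\top,\dots,\zeta_q^\top)^\top.$$
The $A_j$ are $\mathcal F$-measurable. Moreover $\zeta=O^\top\varepsilon$, where $O$ is $\mathcal F$-measurable, block diagonal and has orthonormal columns.

Let $M$ be a real $\mathcal F$-measurable matrix. Then $Z_M=\zeta^\top M\zeta-\operatorname{tr}M$ is conditionally centered, and
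$$E(Z_M^2|\mathcal F)\le2\|M\|_F^2,\qquad E(e^{\lambda Z_M}|\mathcal F)\le e^{c_1\lambda^2\|M\|_F^2}\quad\text{if }|\lambda|\,\|M\|\le c_2,\tag{A.1}$$
with absolute constants $c_1,c_2>0$. The second bound is the Hanson–Wright inequality [see Rudelson and Vershynin (2013), proof of Theorem 1.1].

Put $\delta_j=1-|\zeta_j|^2/n_j$ and $\kappa_j=\beta_j\delta_j=1-(|\zeta_j|^2-p)/\nu_j$. By (A.1) and a union bound,
$$\rho:=\max_j|\kappa_j-1|=O_P\big(\sqrt{\log(2q)/n_*}\big)=o_P(1).\tag{A.2}$$
Pathwise inequalities below are understood on the event $\{\rho\le1/2\}$.

Let $\mathcal S=\{z\in\mathbb C:|\arg z|<\pi/4,\ 0<|z|<4\}$.

**Lemma A.1.** *Let $M(v)$ be an $\mathcal F$-measurable holomorphic matrix function on $\mathcal S^q$ which is real for real $v$. Assume that $\|M(v)\|\lesssim1$ and $\|M(v)\|_F^2\lesssim r$. Let $v^\circ\in(0,2]^q$ be $\mathcal F$-measurable. There are constants $\lambda_0,c_3>0$ such that for each $\lambda\in(0,\lambda_0]$ there is a random variable $Y\ge0$ with $EY\le c_3\lambda r$ and*
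$$|Z_{M(v)}-Z_{M(v^\circ)}|\le Y+\frac{c_3}\lambda\sum_{j=1}^q\varphi(v_j/v_j^\circ)\qquad\text{for all }v\in(0,2]^q.$$

*Proof.* Let $h_j$ map the unit disc conformally onto $\mathcal S$ with $h_j(0)=v_j^\circ$. On the polydisc consider
$$g_\pm(z)=\exp\{\pm\lambda(Z_{M(h_1(z_1),\dots,h_q(z_q))}-Z_{M(v^\circ)})\}=\sum_{k\in\mathbb N_0^q}g_{\pm,k}z^k.$$
Define $Y_\pm$ by $e^{2\lambda Y_\pm}=\sum_k|g_{\pm,k}|^2$. Since $g_\pm(0)=1$, we have $Y_\pm\ge0$.

By Parseval's identity, $e^{2\lambda Y_\pm}$ is the increasing limit of the averages of $|g_\pm|^2$ over tori with radii tending to $1$. Applying (A.1) to the real part of the matrix gives $\log Ee^{2\lambda Y_\pm}\lesssim\lambda^2r$. Jensen's inequality yields $EY_\pm\lesssim\lambda r$.

By the Cauchy–Schwarz inequality,
$$|g_\pm(z)|^2\le e^{2\lambda Y_\pm}\prod_j(1-|z_j|^2)^{-1}.\tag{A.3}$$
A point $x\in(0,2]$ has distance at least $x/\sqrt2$ from $\partial\mathcal S$. The Schwarz–Pick lemma therefore gives $|(h_j^{-1})'(x)|/(1-|h_j^{-1}(x)|^2)\le\sqrt2/x$. Integrating from $v_j^\circ$ to $v_j$, we find for $z_j=h_j^{-1}(v_j)$ that $\operatorname{artanh}|z_j|\le\sqrt2|\log(v_j/v_j^\circ)|$. Hence
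$$-\log(1-|z_j|^2)\le2\log\cosh\big(\sqrt2\log(v_j/v_j^\circ)\big)\lesssim\varphi(v_j/v_j^\circ).$$
Take logarithms in (A.3) and put $Y=Y_++Y_-$. $\square$

### 4.2 A representation of the test statistic

Write the solutions of (2.1) as $\mu_j'=R_j\theta$, $\theta\in\mathbb R^m$. Let $\ell(\theta)$ be the sum in (2.2), and put
$$U_j=n_jA_j^{-1/2}R_j,\qquad H=H(v)=\sum_jv_jU_j^\top U_j.$$
Let $\Pi=\Pi(v)$ be the orthogonal projection of rank $m$ with blocks $\Pi_{jl}=\sqrt{v_jv_l}\,U_jH^{-1}U_l^\top$, and let $P=I-\Pi$. Define
$$m_j=\operatorname{tr}\Pi_{jj},\qquad d_j=p-m_j,\qquad a_j=\frac{n_j}{\nu_j+m_j}\in[1,\beta_j],\qquad D=\operatorname{diag}(a_j\sqrt{v_j}\,I_p).$$

Since $\sum_jC_jR_j=0$, the matrix $P$ projects onto the column space of the matrix with blocks $A_j^{1/2}C_j^\top/(n_j\sqrt{v_j})$. Thus $d_j$ is given by (2.3) with $A_j$ in place of $B_j$. The corresponding version of (2.4) is
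$$F(v)=\sum_jn_j(v_ja_j-\log v_j-1),\qquad s=\min F.$$
Let $v^*$ be an $\mathcal F$-measurable minimizer.

All these quantities extend holomorphically to $\mathcal S^q$. Indeed, the Hermitian part of $H(v)$ is at least $H(|v|)/\sqrt2$, which gives $\|\Pi(v)\|\le\sqrt2$. The numerical ranges of $H(v)$ and $H(v)^{-1}$ lie in the sector $|\arg z|\le\pi/4$. Hence $\operatorname{Re}m_j\ge0$ and $|a_j|\le\beta_j$. The ranks of $\Pi$ and $P$ remain $m$ and $d$.

Consequently Lemma A.1 applies with $r=m$ to $D\Pi D$ and to the block diagonal part $\Pi^{\rm d}$ of $\Pi$. It applies with $r=d$ to $DPD$ and $P^{\rm d}$.

**Lemma A.2.** *The function $F$ attains its minimum, and every minimizer lies in $(0,1]^q$. If $c\le1/3$, then $F$ is convex on $(0,1]^q$, $v^*\in[1/2,1]^q$, and*
$$F(v)\ge s+\frac14\sum_jn_j\varphi(v_j/v_j^*)\qquad\text{for all }v\in(0,1]^q.\tag{A.4}$$
*The same statements hold for $\hat F$.*

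*Proof.* The argument uses only that the $A_j$ are positive definite, so it also applies to $\hat F$.

The matrices $G_j=v_jH^{-1/2}U_j^\top U_jH^{-1/2}$ are positive semidefinite, have rank at most $p$ and trace $m_j$, and add up to $I$. Hence $g_{jl}=\operatorname{tr}(G_jG_l)\ge0$ and
$$\sum_{l\ne j}g_{jl}=m_j-\operatorname{tr}G_j^2\le p/4.$$
Along the line $v_l(1+t\eta_l)$, $1\le l\le q$, we have
$$m_j(t)=(1+t\eta_j)\operatorname{tr}\{G_j(I+tG_\eta)^{-1}\},\qquad G_\eta=\sum_l\eta_lG_l.\tag{A.5}$$

A minimizer exists because $F(v)\ge\sum_jn_j\varphi(v_j)$. With $\gamma_j=v_ja_j^2$, formula (A.5) shows that it satisfies
$$\gamma_j(\nu_j+m_j)-n_j=\sum_{l\ne j}g_{jl}(\gamma_j-\gamma_l).\tag{A.6}$$
Dropping the $\gamma_l$ gives $\gamma_j(\nu_j+\operatorname{tr}G_j^2)\le n_j$. By the Cauchy–Schwarz inequality, $(\nu_j+m_j)^2\le n_j(\nu_j+\operatorname{tr}G_j^2)$. Therefore $v_j=\gamma_j(\nu_j+m_j)^2/n_j^2\le1$.

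Now let $c\le1/3$. On $(0,1]^q$ we have $a_j\le3/2$ and $\gamma_j\le9/4$. The left side of (A.6) equals $n_j(v_ja_j-1)$, and the right side is at least $-9p/16\ge-3n_j/16$. Thus $v_j^*\ge13/24$.

Next, differentiate $\sum_jn_jv_ja_j$ twice along the line in (A.5). After dropping the nonnegative terms containing $m_j'(0)^2$, the second derivative at $t=0$ is at least
$$-\sum_j\gamma_j\{2\eta_jm_j'(0)+m_j''(0)\}=-2\sum_j\gamma_j\operatorname{tr}\{G_j(\eta_jI-G_\eta)^2\}.$$
The traces on the right are nonnegative, and their sum is
$$\sum_{j<l}g_{jl}(\eta_j-\eta_l)^2\le\frac p2\sum_j\eta_j^2.$$
The second derivative is therefore at least $-\frac34\sum_jn_j\eta_j^2$. That of $-\sum_jn_j\log v_j$ equals $\sum_jn_j\eta_j^2$. So $F+\frac14\sum_jn_j\log v_j$ is convex on $(0,1]^q$. Its tangent inequality at $v^*$ is (A.4). $\square$

Next we compare $F$ with $\hat F$. Note that
$$B_j=A_j^{1/2}\big(I-\zeta_j\zeta_j^\top/n_j\big)A_j^{1/2}.\tag{A.7}$$

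**Lemma A.3.** *For $v\in(0,1]^q$,*
$$|\hat F(v)-F(v)|\lesssim\sum_j|\hat d_j(v)-d_j(v)|\lesssim\frac1{n_*}\min\{\zeta^\top\Pi^{\rm d}\zeta,\ \zeta^\top P^{\rm d}\zeta\}.$$

*Proof.* The first bound follows from $n_j/(n_j-x)\le\beta_j$ for $x\in[0,p]$.

For the second, let $0\le N_j\le N_j'$ be matrices with invertible sums $N$ and $N'$. Then
$$\operatorname{tr}(N_j'N'^{-1})-\operatorname{tr}(N_jN^{-1})\le\operatorname{tr}\{(N_j'-N_j)N'^{-1}\}\le\operatorname{tr}\{(N_j'-N_j)N^{-1}\}.$$
The differences on the left add up to $0$. So the sum of their absolute values is at most twice the sum of either upper bound.

Take $N_j=C_jB_jC_j^\top/(n_j^2v_j)$, and let $N_j'$ be the same matrix with $A_j$. By (A.7), the first upper bound is $\zeta_j^\top P_{jj}\zeta_j/n_j$.

Then take $N_j=v_jn_j^2R_j^\top A_j^{-1}R_j$, and let $N_j'$ be the same matrix with $B_j$. The second upper bound is $\zeta_j^\top\Pi_{jj}\zeta_j/(n_j\delta_j)$. $\square$

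We shall also need an elementary fact. Let $Q$ and $J$ be orthogonal projections. Let $\hat Q$ project onto the image of the range of $Q$ under $I-J$, and suppose that $\hat Q$ and $Q$ have equal rank. Then
$$\|\hat Q-Q\|_F^2\le2\operatorname{tr}(QJ).\tag{A.8}$$
Indeed, $|\hat Qx|\ge|(I-J)x|$ for $x$ in the range of $Q$, so $\operatorname{tr}(Q\hat Q)\ge\operatorname{tr}Q-\operatorname{tr}(QJ)$.

Finally we rewrite the statistic. Put $x_j=\zeta_j^\top U_j\theta/n_j$. Inverting (A.7) gives
$$1+T_j(R_j\theta)=\frac{(1-x_j)^2}{\delta_j}+\frac{|U_j\theta|^2}{n_j}.\tag{A.9}$$
In particular $L_j=-n_j\log\delta_j$. Since $\log x=\min_{v>0}(vx-\log v-1)$, we have
$$\ell(\theta)=\min_vJ(v,\theta),\qquad J(v,\theta)=\sum_jn_j\{v_j(1+T_j(R_j\theta))-\log v_j-1\},$$
and the minimum is attained in $(0,1]^q$.

Put $\xi=\sum_jv_ja_jU_j^\top\zeta_j$ and $\theta(v)=H^{-1}\xi$. Then
$$\xi^\top H^{-1}\xi=\zeta^\top D\Pi D\zeta,\qquad \sqrt{v_j}\,U_j\theta(v)=(\Pi D\zeta)_j.$$
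We insert into (A.9) the identity
$$(1-x_j)^2/\delta_j=2\alpha_j(1-x_j)-\alpha_j^2\delta_j+(1-x_j-\alpha_j\delta_j)^2/\delta_j,$$
valid for every real $\alpha_j$. The choice $\alpha_j=a_j$ and the relation $a_j(n_j-d_j)=n_j$ give
$$J(v,\theta)=F(v)+Z_{DPD}+|H^{1/2}(\theta-\theta(v))|^2+\sum_j\frac{n_jv_j}{\delta_j}(1-x_j-a_j\delta_j)^2.\tag{A.10}$$
At the weights $\kappa v=(\kappa_jv_j)_j$, the choice $\alpha_j=a_j/\kappa_j$ gives
$$J(\kappa v,\theta)=S+F(v)+\operatorname{tr}(D\Pi D)-2\theta^\top\xi+\theta^\top H(\kappa v)\theta+\sum_jn_j\beta_jv_j\Big(1-x_j-\frac{a_j}{\beta_j}\Big)^2,\tag{A.11}$$
where
$$S=-\sum_jn_j\log\kappa_j=\sum_j(L_j-n_j\log\beta_j).$$
In both formulas $a_j$, $D$, $\Pi$, $P$ and $\xi$ are evaluated at $v$.

### 4.3 Proof of Theorem 2.1

For $m=0$ the expansion (2.5) is exact, so let $m\ge1$. Put $r_n=\sqrt m+m\sqrt{\log q/n_*}$ and $Z(v)=Z_{D\Pi D}$. On $(0,2]^q$ we have $\operatorname{tr}(D\Pi D)\lesssim m$. Moreover
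$$(1-\rho)H(v)\le H(\kappa v)\le(1+\rho)H(v).$$

*Upper bound.* Let $v\in(0,1]^q$ be $\mathcal F$-measurable, and take $\theta=\theta(v)$. Then
$$n_j(1-x_j-a_j/\beta_j)=a_jm_j-v_j^{-1/2}\zeta_j^\top(\Pi D\zeta)_j.$$
By (A.1) this variable has conditional mean $0$ and variance $\lesssim m_j/v_j$. The last sum in (A.11) thus has expectation $\lesssim m/n_*$. Since $Z(v)=O_P(\sqrt m)$, formulas (A.2) and (A.11) give
$$\ell(\theta(v))\le S+F(v)+O_P(r_n).\tag{A.12}$$
The choice $v=v^*$ yields $W\le S+s+O_P(r_n)$.

*Lower bound.* Put $v_j^\circ=1/\beta_j$ and $\Phi(v)=\sum_jn_j\varphi(\beta_jv_j)$. Then
$$f(v):=\sum_jn_j\log\beta_j-F(v)=e(v)-\Phi(v),\qquad e(v)=\sum_jn_jv_j(\beta_j-a_j).\tag{A.13}$$
On $(0,2]^q$ we have $0\le e(v)\lesssim m$. Also $\Gamma:=\max f\ge f(v^\circ)\ge0$.

Lemma A.1 with $\lambda=n_*^{-1/2}$ gives, simultaneously for all $v\in(0,2]^q$,
$$|Z(v)|\le O_P(r_n)+\eta\Phi(v),\qquad\eta=c_3n_*^{-1/2}.\tag{A.14}$$
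The minimum of $J$ is attained at weights $\kappa v$ with $v\in(0,2]^q$. For such $v$, drop the last sum in (A.11) and minimize over $\theta$. This gives
$$J(\kappa v,\theta)\ge S+F(v)+\operatorname{tr}(D\Pi D)-\frac{\zeta^\top D\Pi D\zeta}{1-\rho}\ge S+F(v)-2\eta\Phi(v)-O_P(r_n),$$
uniformly in $v$ and $\theta$. For $\eta<1/2$, (A.13) implies
$$f+2\eta\Phi=(1-2\eta)f+2\eta e\le\Gamma+O(\eta m).$$
Hence $F-2\eta\Phi\ge s-O(r_n)$. Together with the upper bound we obtain
$$W=S+s+O_P(r_n)=\sum_jL_j-\Gamma+O_P(r_n).\tag{A.15}$$

*Estimation of $s$.* At $v^*$ we have $f\ge0$, and so $\Phi(v^*)\lesssim m$. The same argument applied to $\hat F$ gives $\Phi(\hat v)\lesssim m$ at any minimizer $\hat v$ of $\hat F$. The bound (A.14) also holds for $Z_{\Pi^{\rm d}}$. Therefore $\zeta^\top\Pi^{\rm d}\zeta=O_P(m)$ at both points. Lemma A.3 gives $\hat s-s=O_P(m/n_*)$, which proves (2.5).

Under the additional conditions on $m$ we have $r_n=o(\sqrt{qp})$, and it remains to study $S$.

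*Part (a).* The $\delta_j$ are independent $\mathrm{Beta}(\nu_j/2,p/2)$ variables, by the distribution of Hotelling's statistic. So $S$ has mean $b_n$ and variance $\sigma_n^2$. The variance of $L_j$ is of exact order $p$. Its fourth cumulant is $n_j^4\{\psi_3(\nu_j/2)-\psi_3(n_j/2)\}\lesssim p$. Thus $\sigma_n^2\asymp qp$, and Lyapunov's ratio is $O(1/q)$.

*Part (b).* Let $\Delta_j=|\zeta_j|^2-p$ and $h_{jk}=X_{jk}^\top A_j^{-1}X_{jk}$. Given $\mathcal F$, the $\Delta_j$ are independent and centered. Their variances are $\tau_j=2(p-\sum_kh_{jk}^2)$, and their fourth moments are $\lesssim p^2$ by (A.1). Taylor's formula gives
$$S=\sum_j\beta_j\Delta_j+\sum_j\frac{\beta_j\Delta_j^2}{2\nu_j}+O_P\big(qp^{3/2}/n_*^2\big).$$
The remainder is $o_P(\sqrt{qp})$, because $qp=o(n_*^3)$. Replacing $\Delta_j^2$ by $\tau_j$ costs $O_P(\sqrt q\,p/n_*)=o_P(\sqrt{qp})$.

The $h_{jk}$ and $\hat h_{jk}$ are the diagonal entries of the projections $Q$ and $\hat Q$ onto the column spaces of the uncentered and centered data matrices of group $j$. Apply (A.8) with $J$ the projection onto the constant vectors. Then $\operatorname{tr}(QJ)=|\zeta_j|^2/n_j$, which has mean $p/n_j$. Hence $E|\hat\tau_j-\tau_j|\lesssim p/\sqrt{n_j}$.

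Replacing $\tau_j$ by $\hat\tau_j$ therefore changes the centering by $O_P(qp/n_*^{3/2})=o_P(\sqrt{qp})$ and the variance by $o_P(qp)$. Lyapunov's theorem, applied to $\sum_j\beta_j\Delta_j$ conditionally on $\mathcal F$, completes the proof. $\square$

### 4.4 Proof of Theorem 2.2

Write $\nu=n-p$ and $\beta=n/\nu$. We first show that
$$n\log\beta\le\Gamma\le\beta p.\tag{A.16}$$
Since $v_ja_j-1-\log v_j\ge\log a_j$, we have
$$f(v)\le n\sum_j\log(1+m_j/\nu)\le\beta p.$$
By Brouwer's theorem there is $v\in[1/\beta,1]^q$ with $v_j=1/a_j(v)$ for all $j$. At this point the first inequality is an equality. By concavity $\log(1+m_j/\nu)\ge(m_j/p)\log\beta$, and (A.16) follows. The interval in (A.16) has length $n\varphi(\beta)\asymp p^2/n$.

We consider two configurations.

(i) Let $\Sigma_1=\lambda I$ and $\Sigma_j=I$ for $j\ge2$. Let $\lambda\to0$ with $n,p,q$ and the standardized observations fixed. Then $W\le\ell(\bar X_1)\to\sum_{j\ge2}L_j$. At a minimizer $T_1$ stays bounded, so the minimizer tends to $0$. Hence $W\to\sum_{j\ge2}L_j$ almost surely.

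(ii) Let $\Sigma_j=I$ for all $j$. The singular values of a standard normal $n\times p$ matrix lie within $\sqrt n\pm(\sqrt p+x)$ with probability at least $1-2e^{-x^2/2}$ [see Davidson and Szarek (2001)]. With probability tending to one, all $A_j/n$ therefore have spectrum in a fixed compact subset of $(0,\infty)$. Then $m_j(v^\circ)\lesssim p/q$ for all $j$, and
$$\Gamma\ge f(v^\circ)=\sum_j\frac{nm_j}{\nu+m_j}=\beta p-O_P\Big(\frac{p^2}{nq}\Big).\tag{A.17}$$

We have $L_1=n\log\beta+O_P(\sqrt p)$. So (A.15) and (A.16) give $W\le\sum_{j\ge2}L_j+o_P(\sigma_n)$ along every sequence of covariance matrices. This sum has quantile $t_\alpha$ and is asymptotically normal on the scale $\sigma_n$. Together with (i), this proves (a).

The condition $p^3=o(qn^2)$ is equivalent to $n\varphi(\beta)=o(\sigma_n)$. If it holds, then $W=\sum_{j\ge2}L_j+o_P(\sigma_n)$ along every sequence, and $t=t_\alpha$ has the required property.

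Conversely, (i) shows that any $t$ as in (b) satisfies $t=t_\alpha+o(\sigma_n)$. In configuration (ii), (A.15) and (A.17) give
$$W\le\sum_{j\ge2}L_j-\tfrac12n\varphi(\beta)+o_P(\sigma_n).$$
Hence $P(W>t)\to\alpha$ forces $n\varphi(\beta)/\sigma_n\to0$. If this ratio diverges, the same inequality gives $P(W>t_\alpha)\to0$. $\square$

In the example of Section 1 we have $\beta=5$ and $\sigma_n^2\sim8qn$, and the error in (A.17) is bounded in probability. The two configurations thus differ by $(4-\log5)/\sqrt{8/25}\approx4.2$ standard deviations.

### 4.5 Proof of Theorem 2.3

We use configuration (i). Apply the notation of Section 4.2 to the groups $2,\dots,q$, with $R_j=I$ and $v=v^\circ$. Let $\ell_0$ be the objective function of these groups, and put $|\theta|_H^2=\theta^\top H\theta$.

By (A.1), (A.12) and (A.17), the point $\theta^\circ=\theta(v^\circ)$ satisfies
$$\ell_0(\theta^\circ)\le\ell_0(0)-\beta p+o_P(n),\qquad|\theta^\circ|_H^2=\beta p+o_P(n).$$

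On the ellipsoid $\mathcal E=\{|\theta|_H^2=\nu/4\}$ we have $\sum_jx_j^2\le\sum_j|U_j\theta|^2/n=1/4$. By the Cauchy–Schwarz inequality,
$$2n\sum_jx_j\le\sqrt{\nu\beta\,\zeta^\top\Pi\zeta}\le n+o_P(n).$$
Using (A.9) and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, we obtain $\min_{\mathcal E}\ell_0\ge\ell_0(0)-2n$ with probability tending to one.

Write $B_1=\lambda B^\circ$. As $\lambda\to0$, we have $\lambda(1+T_1(\theta))\to n\theta^\top(B^\circ)^{-1}\theta$ uniformly on compact sets. By the singular value bound of Section 4.4, the condition numbers of $B^\circ$ and $H$ are at most an absolute constant times $\beta^2$, with probability tending to one. Since $\beta p/\nu\le\beta^2$, the value of $\theta^\top(B^\circ)^{-1}\theta$ at $\theta^\circ$ is at most $c_4\beta^6$ times its minimum on $\mathcal E$. Here $c_4$ is an absolute constant.

The full objective $\ell=\ell_0+n\log(1+T_1)$ therefore satisfies
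$$\lim_{\lambda\to0}\big\{\ell(\theta^\circ)-\min_{\mathcal E}\ell\big\}\le n\{\log(c_4\beta^6)+2-(\beta-1)\}+o_P(n).$$
If $y$ is close to $1$, the right side is negative and $\theta^\circ$ lies outside $\mathcal E$, with probability tending to one. As $\ell$ diverges at infinity, it then has a local minimum outside $\mathcal E$ for all small $\lambda$.

On the other hand, $\bar X_1\to0$ and $\ell(\bar X_1)$ stays bounded as $\lambda\to0$, while $\min_{\mathcal E}\ell\to\infty$. So there is also a local minimum inside $\mathcal E$. The assertion follows by letting $\lambda=\lambda_n$ tend to $0$ sufficiently fast. $\square$

### 4.6 Proof of Theorem 3.1

Now put $Z(v)=Z_{DPD}$.

*Expansion of $W$.* Lemma A.1 with $v^\circ=v^*$ and $\lambda=4c_3/n_*$ gives, uniformly in $v\in(0,1]^q$,
$$|Z(v)-Z(v^*)|\le O_P(d/n_*)+\frac14\sum_jn_j\varphi(v_j/v_j^*).$$
By (A.4) and (A.10), it follows that $W\ge s+Z(v^*)-O_P(d/n_*)$.

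For the reverse inequality, evaluate (A.10) at $v=v^*$ and $\theta=\theta(v^*)$. There
$$n_j(1-x_j-a_j\delta_j)=v_j^{-1/2}\zeta_j^\top(PD\zeta)_j-a_jd_j$$
has conditional mean $0$ and variance $\lesssim d_j$. The last sum in (A.10) is thus $O_P(d/n_*)$, and
$$W=s+Z(v^*)+O_P(d/n_*).\tag{A.18}$$
The remainder is $o_P(\sqrt d)$, because $d=o(n_*^2)$.

*Estimation of $s$ and $v^*$.* Apply Lemma A.1 to $P^{\rm d}$ with $\lambda=\lambda_0$. Lemma A.3 then gives, uniformly on $(0,1]^q$,
$$|\hat F(v)-F(v)|\lesssim O_P(d/n_*)+n_*^{-1}\sum_j\varphi(v_j/v_j^*).$$
Combining this with (A.4) and $\hat F(\hat v)\le\hat F(v^*)$, we get
$$\hat s-s=O_P(d/n_*),\qquad\sum_j\varphi(\hat v_j/v_j^*)=O_P(d/n_*^2)=o_P(1).\tag{A.19}$$

*Estimation of the variance.* Let $\mathbf X_j$ be the $n_j\times p$ data matrix of group $j$. Let $Q(v)$ project onto the column space of the matrix with blocks $\mathbf X_jC_j^\top/(n_j\sqrt{v_j})$. Up to conjugation by the signs $\varepsilon_{jk}$, it equals $OP(v)O^\top$. Put $\mathbf D=\operatorname{diag}(a_j\sqrt{v_j}\,I_{n_j})$, evaluated at $v^*$.

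The conditional variance $\sigma^2$ of $Z(v^*)$ is twice the sum of the squared off-diagonal entries of $\mathbf DQ(v^*)\mathbf D$. The estimate $\hat\sigma^2$ is the same expression for $\hat{\mathbf D}\hat Q(\hat v)\hat{\mathbf D}$, which is built from the centered data and $\hat v$.

Apply (A.8) with $J$ the projection onto the vectors which are constant within groups. This gives
$$\|\hat Q(v^*)-Q(v^*)\|_F^2\le2\sum_j\zeta_j^\top P_{jj}\zeta_j/n_j=O_P(d/n_*).$$
By (A.19), the ranges of $\hat Q(\hat v)$ and $\hat Q(v^*)$ differ by a diagonal scaling $I+o_P(1)$. Hence $\|\hat Q(\hat v)-\hat Q(v^*)\|=o_P(1)$.

The $j$th diagonal block of $\hat Q(v)$ has rank at most $p$ and trace $\hat d_j(v)$. Together with Lemma A.3 this yields
$$\max_j|\hat d_j(\hat v)-d_j(v^*)|=o_P(p)+O_P(d/n_*)=o_P(n_*),$$
and so $\|\hat{\mathbf D}-\mathbf D\|=o_P(1)$. All the projections have rank $d$. Therefore
$$|\hat\sigma-\sigma|\le\sqrt2\,\|\hat{\mathbf D}\hat Q(\hat v)\hat{\mathbf D}-\mathbf DQ(v^*)\mathbf D\|_F=o_P(\sqrt d).\tag{A.20}$$

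*Asymptotic normality.* Given $\mathcal F$, the variable $Z(v^*)$ is a quadratic form in independent signs, with zero diagonal and bounded operator norm. Such a form is asymptotically normal if the ratio of its operator norm to its standard deviation tends to $0$ [see de Jong (1987)]. By (A.20) and the assumption on $\hat\sigma$, we have $\sigma^2\ge c_0d/2$ with probability tending to one. The assertion follows from (A.18)–(A.20).

It remains to verify the variance condition for normal data. Let $M=DPD$ at $v^*$. By Lemma A.2 we have $D^2\ge I/2$, and so $\|M\|_F^2\ge d/4$.

Let $o_{jk}\in\mathbb R^p$ be the rows of the $j$th block of $O$. Then $|o_{jk}|^2=X_{jk}^\top A_j^{-1}X_{jk}=h_{jk}$ and $\sum_ko_{jk}o_{jk}^\top=I$. The squared diagonal entries of $OMO^\top$ add up to
$$\sum_{j,k}(o_{jk}^\top M_{jj}o_{jk})^2\le\sum_{j,k}h_{jk}\,o_{jk}^\top M_{jj}^2o_{jk}\le\max_{j,k}h_{jk}\,\|M\|_F^2.$$
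For normal data $h_{jk}\sim\mathrm{Beta}(p/2,\nu_j/2)$, so $P(h_{jk}>1/2)$ is exponentially small in $n_j$. By (C2), all $h_{jk}$ are at most $1/2$ with probability tending to one. On this event $\sigma^2\ge d/4$, and (A.20) gives the condition. $\square$
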